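# Value Pursuit Iteration Attains the Minimax Rate under Averaged Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Pursuit Iteration (VPI) fits each Bellman update by Orthogonal Matching Pursuit in a large dictionary. Its known error bound typically grows at least geometrically with the number of iterations, and it requires a good approximation of every exact value iterate. We prove a bound that does not grow in this way and involves the approximation of $Q^*$ only. For any complete dictionary and all sufficiently large sample sizes $n$, the estimation error is of order $H^{1+d/2}(\log n/n)^{1/4}$. Here $H$ is the effective horizon, $d=\lfloor\Lambda\rfloor-|\mathcal A|$, and $\Lambda$ bounds the square of the averaged concentrability coefficient used in the original analysis. One dataset can serve all iterations. A slower estimator attains the same leading term for every dictionary and sample size. Lower bounds show that the rate is optimal. For non-integer $\Lambda$ and reward noise comparable to the range of the values, the power of $H$ is optimal too.

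## 1 Introduction

In reinforcement learning problems with large state spaces, the features needed to represent the optimal value function $Q^*$ are rarely known in advance. One remedy is to supply a very large dictionary and let the algorithm select a few of its atoms. The **Value Pursuit Iteration (VPI)** algorithm of Farahmand and Precup [1] does this in polynomial time. It combines approximate value iteration with the Orthogonal Matching Pursuit (OMP) regression method of Barron et al. [2].

The main result on VPI, [1, Theorem 3], bounds the error of iteration $k$ by a recursively defined number $b_k$. The recursion uses an averaged one-step concentrability coefficient $C_{\nu\to\infty}$. With the constants produced by its proof, both of its branches give $b_k\ge\gamma C_{\nu\to\infty}b_{k-1}$. This factor exceeds one whenever there are at least two actions and $\gamma>1/\sqrt2$. The bound then diverges with the number of iterations $K$. Balancing it against the term $\gamma^K$ gives at best

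$$n^{-\frac14\cdot\frac{\log(1/\gamma)}{\log C_{\nu\to\infty}}},$$

even if the dictionary represents all exact value iterates. For $\gamma=0.99$ and $C_{\nu\to\infty}=2$ the exponent is below $0.004$. Regression on noisy samples of $Q^*$ would have exponent $1/4$.

Analyses that avoid this loss usually assume that the function class is nearly closed under the Bellman operator. Examples are Munos and Szepesvári [3], Chen and Jiang [4], Hao et al. [5] for sparse linear models, and Xi and Xie [6], who determine the horizon dependence in that setting. Realizability and ordinary concentrability alone do not suffice [7]. Xie and Jiang [8] require only that $Q^*$ be approximated, but they use a uniform version of $C_{\nu\to\infty}$, enumerate a finite class, and obtain the rate $n^{-1/4}$ for that class.

For policy evaluation, Zanette [9] showed that it is enough for the unrepresented part of a Bellman update to be a fraction of the Bellman residual. That idea is the closest precursor of our stability argument. Other evaluation results use smoothness [10], occupancy weights [11], or coercivity [12].

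Our analysis rests on two consequences of $C_{\nu\to\infty}<\infty$. The first is that the transition operator is compact. Finitely many atoms therefore capture $T^*Q-Q^*$ up to a small multiple of $\|Q-Q^*\|$, however poorly they approximate $T^*Q$ itself. The same mechanism underlies projection methods for integral equations [13]. The second is that multi-step density ratios grow only polynomially, with a degree that we identify exactly. We prove this with determinant estimates in the tradition of Fredholm and Carleman (cf. [14]).

To summarize, we show that VPI learns $Q^*$ at the regression rate once $n$ exceeds a problem-dependent threshold (Theorem 3). We remove the threshold at the price of exhaustive search (Theorem 5), and we prove corresponding lower bounds (Theorem 6).

## 2 Definitions

We consider a discounted MDP with state space $\mathcal X$, finite action set $\mathcal A$, transition kernel $P$ and discount factor $\gamma$. We write $z=(x,a)$, $H=1/(1-\gamma)$ and $\bar\gamma=(1+\gamma)/2$. Note that $\gamma\le\bar\gamma^2$ and $\bar\gamma\ge1/2$.

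Values are measured in units of $Q_{\max}$, so the mean reward satisfies $|r|\le1-\gamma$. Observed rewards satisfy $|R|\le\sigma$ for a known $\sigma\in[1-\gamma,1]$. The setting of [1] is $\sigma=1-\gamma$.

Let $V_Q(x)=\max_aQ(x,a)$ and $T^*Q=r+\gamma PV_Q$. On a transition $(Z,R,X')$, let $\hat T^*Q=R+\gamma V_Q(X')$. For a policy $\pi$, $P^\pi$ is the induced kernel on state-action pairs. The sampling distribution $\nu$ has state marginal $\nu_{\mathcal X}$ and action probabilities $\pi_b(a|x)$.

### 2.1 Norms and Dictionaries

We write $\nu(f)=\int f\,d\nu$, $\|\cdot\|$ for the $L_2(\nu)$-norm, and $\|\cdot\|_n$ for its empirical version. The operator $\beta_b$ truncates a function to $[-b,b]$.

A dictionary is a sequence $\mathcal B=(g_1,g_2,\dots)$ of functions of $z$, and $\mathcal B_m$ consists of its first $m$ atoms. It is *complete* if its span is dense in $L_2(\nu)$. We set

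$$\|h\|_{\mathcal L_1(\mathcal B_m)}=\min\Big\{\sum_{j\le m}|w_j|:\ h=\sum_{j\le m}w_jg_j\Big\}.$$

The letter $c$ denotes a universal positive constant, and $c_\Lambda$ one that depends only on $\Lambda$. Both may change from line to line. Suprema of empirical processes are assumed measurable.

## 3 VPI Algorithm

Each step of OMP selects the normalized atom with the largest absolute inner product with the residual, and then projects the target onto all selected atoms. Let

$$\ell_0=\log(3mn|\mathcal A|),\qquad \lambda=c_0\ell_0/n,\qquad Y=\gamma+\sigma\in[1,2],$$

where $c_0$ is a universal constant fixed in Appendix A.

> **Algorithm 1** (VPI [1]). Set $Q_0=0$, $i_0=0$ and $\mathcal B'_0=\emptyset$. For $k=0,\dots,K-1$:
>
> 1. On a dataset of $n$ transitions, form the labels $y=\hat T^*Q_k$.
> 2. Run $n$ steps of OMP for $y$ in the empirical inner product. Use the atoms of $\mathcal B_m\cup\mathcal B'_k$ that have nonzero empirical norm. Call the outputs $f_1,\dots,f_n$.
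> 3. Choose $i_{k+1}$ to minimize $\|y-\beta_Yf_i\|_n^2+\lambda i$, and set $Q_{k+1}=\beta_1f_{i_{k+1}}$.
> 4. Form $\mathcal B'_{k+1}$ by adding learned atoms to $\mathcal B'_k$.

For $\sigma=1-\gamma$ this is the algorithm of [1], with the truncation used in its analysis written out. We treat two protocols.

- **(F)** Each iteration uses a fresh independent dataset, as in [1]. The learned atoms are arbitrary bounded functions determined by the past, at most $m$ in total.
- **(S)** All iterations use a single dataset, and step 4 is omitted.

Let $\pi_k$ be the greedy policy of $Q_k$. Following Scherrer and Lesner [15], we also consider the non-stationary policy $\bar\pi_K$. After the initial state-action pair it applies $\pi_{K-1},\dots,\pi_1$ in turn, and then acts arbitrarily.

## 4 Theoretical Analysis

Section 4.1 gives the two structural results, Section 4.2 the bound for VPI, and Section 4.3 the minimax theory. The proofs are in the appendices.

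### 4.1 Propagation of Function Approximation Error

**Definition 1 (Averaged Concentrability [1]).** Suppose that $P(dy|z)=p(y|z)\nu_{\mathcal X}(dy)$ with $p$ jointly measurable, and that $\underline\pi(y)=\min_a\pi_b(a|y)>0$. Define

$$\kappa(z)=\operatorname*{ess\,sup}_y\frac{p(y|z)}{\underline\pi(y)},\qquad C_{\nu\to\infty}^2=\nu(\kappa).$$

Since $\underline\pi\le1/|\mathcal A|$, we have $\kappa\ge|\mathcal A|$. The assumption of [8] bounds $\sup\kappa$, which can be infinite when $\nu(\kappa)$ is finite.

A *$t$-step operator* is a product, in any order, of $t$ kernels $P^\pi$ and any number of $\nu$-conditional expectations given finite partitions. The policies may differ from factor to factor.

**Theorem 1.** *Let $C_{\nu\to\infty}^2\le\Lambda$. Put $d=\lfloor\Lambda\rfloor-|\mathcal A|$, $\theta=\Lambda-\lfloor\Lambda\rfloor$ and $D=\Lambda e^{1+\Lambda+\Lambda^2/2}/(1-\sqrt\theta)$. For every $t$-step operator $W$ and every $u\ge0$,*

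$$\nu(Wu)\le D(t+1)^d\,\nu(u),\qquad \|Wu\|\le\sqrt D\,(t+1)^{d/2}\|u\|.$$

Iterating the one-step estimate would give $\Lambda^t$ in place of $D(t+1)^d$. The degree $d$ cannot be lowered (Appendix F). The factor by which errors are amplified is

$$\Gamma=\sqrt D\sum_{t\ge0}\bar\gamma^t(t+1)^{d/2}\Big(1+\frac{t+1}H\Big)\le c_\Lambda H^{1+d/2}.\tag{1}$$

If $\kappa$ is bounded, Theorem 1 also holds with $d=0$ and $D=\sup\kappa$. All our upper bounds then hold with $\Gamma\le cH\sqrt{\sup\kappa}$.

**Definition 2 (Resolution).** Let $\mu(dy)=\underline\pi(y)\nu_{\mathcal X}(dy)$. For an integer $N\ge1$, define

$$\eta(N)=\sup_{\|v\|_{L_2(\mu)}\le1}\ \min_{\|u\|_{\mathcal L_1(\mathcal B_N)}\le N}\|Pv-u\|.$$

This quantity depends on neither the rewards nor $\gamma$.

**Lemma 2.** *Let $C_{\nu\to\infty}<\infty$.*

*(i) For every bounded $Q$ there is a function $u$ with*

$$\|u\|_{\mathcal L_1(\mathcal B_N)}\le N\|Q-Q^*\|,\qquad\|T^*Q-Q^*-u\|\le\eta(N)\|Q-Q^*\|.$$

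*(ii) If $\mathcal B$ is complete, then $\eta(N)\to0$ as $N\to\infty$.*

### 4.2 Finite Sample Error Bound for VPI

**Assumption A1.**

- Each dataset consists of $n$ i.i.d. transitions with $Z\sim\nu$.
- $|r|\le1-\gamma$ and $|R|\le\sigma\le1$.
- Every $g\in\mathcal B$ has $\|g\|\le1$ and $\|g\|_\infty\le L$, where $L\ge1$.
- $C_{\nu\to\infty}^2\le\Lambda<\infty$.

For an initial distribution $\rho$, let $C_\rho=\sup_\pi\|d(\rho P^\pi)/d\nu\|\ge1$. This one-step quantity is among the coefficients in the bound of [1], and $C_\rho\le\sqrt\Lambda$ when $\rho=\nu$. No multi-step coefficient is needed. For $0<\delta<1$ and $B\ge1$, define

$$\ell=\ell_0+\log\frac K\delta,\qquad\epsilon_n=\Big(\frac\ell n\Big)^{1/4},\qquad\mathcal E_n(B)=\min_{\|h\|_{\mathcal L_1(\mathcal B_m)}\le B}\|h-Q^*\|+\sqrt B\,\epsilon_n.$$

The ball used in [1] corresponds to $B=1$. The following theorem is our main result.

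**Theorem 3.** *There is a universal $c_1>0$ with the following property. Let A1 hold, and run VPI under (F) or (S). Suppose that some integer $1\le N\le m$ satisfies*

$$\eta(N)+N\epsilon_n\le c_1/\Gamma,\qquad BL^2N\epsilon_n^2\le1.\tag{2}$$

*Then, with probability at least $1-\delta$,*

$$\begin{aligned}
\|Q_{k+1}-T^*Q_k\|&\le c\,\mathcal E_n(B)+\bar\gamma^k/\Gamma\qquad(0\le k<K),\\
\|Q_K-Q^*\|&\le c\big(\Gamma\mathcal E_n(B)+\bar\gamma^K\big),\\
\|Q^*-Q^{\bar\pi_K}\|_{1,\rho}&\le c\,C_\rho\big(\Gamma\mathcal E_n(B)+\bar\gamma^K\big),\\
\|Q^*-Q^{\pi_K}\|_{1,\rho}&\le c\,HC_\rho\big(\Gamma\mathcal E_n(B)+\bar\gamma^K\big).
\end{aligned}$$

The algorithm does not use $B$, $N$ or $\Lambda$. The resolution only has to fall below a fixed threshold, and it does not appear in the bounds. Apart from a decaying transient, every iteration has the error bound of a single regression with target $Q^*$.

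**Corollary 4.** *Fix a problem satisfying A1, a complete dictionary, and $a>0$, $B$, $\delta$. Take $m=\lceil n^a\rceil$ and $K=\lceil H\log n\rceil$. For all sufficiently large $n$, with probability at least $1-\delta$,*

$$\|Q_K-Q^*\|\le c_\Lambda H^{1+d/2}\mathcal E_n(B),\qquad\|Q^*-Q^{\bar\pi_K}\|_{1,\rho}\le c_\Lambda C_\rho H^{1+d/2}\mathcal E_n(B).$$

The rate is thus $(\log n/n)^{1/4}$ whenever $Q^*$ lies within that distance of the ball. The reward and the iterates $(T^*)^kQ_0$ need not belong to any $\mathcal L_1$-ball.

Some condition on the dictionary is to be expected, because least-squares value iteration can diverge even when $Q^*$ is in the span of its features [16]. Completeness can be arranged without knowing the MDP. For $\mathcal X\subset\mathbb R^p$, interleave any dictionary with the indicators of the sets (dyadic cube)$\times\{a\}$, and double $m$. This does not increase the approximation error.

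The threshold in (2) can also be made explicit. Let $\mathcal X=[0,1]^p$, list the cubes by decreasing size, and suppose that $x\mapsto p(\cdot|x,a)/\underline\pi$ is $\alpha$-Hölder as a map into $L_2(\mu)$. Piecewise constant approximation gives $\eta(N)=O(N^{-\alpha/p})$, so (2) holds once $n$ exceeds a polynomial in $H$. The smoothness and the dimension affect this threshold but not the rate.

### 4.3 Minimax Rates

We first remove condition (2), using a different estimator. It adapts the pairwise partitions of Xie and Jiang [8] and penalizes the comparisons in the manner of Goldenshluger and Lepski [17]. In this section $\ell=\ell_0+\log(1/\delta)$.

For $1\le s\le n$, form $\mathcal F_s$ from the combinations of at most $s$ atoms of $\mathcal B_m$ by applying $\beta_1$ and rounding toward zero to multiples of $1/n$. For two such functions, let $\mathcal G(f,f')$ be the partition with cells

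$$\{f=f'\}\quad\text{and}\quad\{\pm(f-f')\in(2\bar\gamma^{j+1},2\bar\gamma^j]\},\quad j\ge0,$$

where the two signs give separate cells. Average $\hat T^*f-f$ over the samples in each cell, and let $\hat\Delta(f,f')$ be the empirical norm of the resulting piecewise constant function. Put $\tau_s^2=c_3(s\ell+H\log^2(3n))/n$, with $c_3$ a large universal constant. Let $(\hat s,\hat Q)$ minimize

$$\mathrm{Sc}(s,f)=\tau_s+\max_{s'\le n,\ f'\in\mathcal F_{s'}}\big(\hat\Delta(f,f')-\tau_{s'}\big)$$

over $s\le n$ and $f\in\mathcal F_s$. Only finitely many values occur on a given dataset, so the extrema are attained.

**Theorem 5.** *Under A1, for every dictionary and every $n$, with probability at least $1-\delta$,*

$$\|\hat Q-Q^*\|\le c\sqrt\Lambda\,\Gamma\,\inf_{s,h}\bigg\{\|h-Q^*\|+\sqrt{\frac{s\ell+H\log^2(3n)}n}\bigg\},$$

*where $1\le s\le n$ and $h$ is a combination of at most $s$ atoms of $\mathcal B_m$. The $\rho$-weighted loss of the greedy policy of $\hat Q$ is at most $2HC_\rho$ times this bound.*

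By Lemma 7, every function in the $\mathcal L_1$-ball of radius $B$ is within $2B/\sqrt s$ of an $s$-term combination. Taking $s=\lceil B\epsilon_n^{-2}\rceil$ bounds the infimum by $c\,\mathcal E_n(B)+\log(3n)\sqrt{H/n}$ for $1\le B\le\epsilon_n^{-2}$. For a sparse $Q^*$, or a finite realizable class used as the dictionary, the rate is $n^{-1/2}$ up to logarithms.

**Theorem 6.** *Let $|\mathcal A|\ge2$ and $\gamma\ge1/2$, and let $\Lambda>|\mathcal A|$ be a non-integer. For all sufficiently large $n$ there are finite families of MDPs as in (a) and (b) below. The members of a family share $P$, $\nu$ and the dictionary. They satisfy A1 and $\eta(N)=0$, with $L$ and $N$ independent of $n$.*

*(a) Let $\sigma\in[1-\gamma,1]$ and $m=n^2$. Every member has $\|Q^*\|_{\mathcal L_1(\mathcal B_m)}\le1$. For any estimator based on $n$ transitions, there is a member on which, with probability at least $1/3$,*

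$$\|\hat Q-Q^*\|\ge c_\Lambda\sqrt\sigma\,H^{1+d/2}\Big(\frac{\log n}n\Big)^{1/4}.$$

*(b) Let $\sigma=1-\gamma$. Every member has $Q^*$ within distance $a$ of the $\mathcal L_1$-ball of radius $d+1$, where $a>0$ is independent of $n$. The corresponding lower bound is $c_\Lambda H^{1+d/2}a$.*

*Both bounds also hold for $\|Q^*-Q^{\hat\pi}\|_{1,\nu}$, for any learned Markov policy $\hat\pi$, stationary or not.*

For $\sigma=1$ and $m=n^2$, Theorems 5 and 6 identify the minimax estimation error over the unit ball as $H^{1+d/2}(\log n/n)^{1/4}$, up to factors depending only on $\Lambda$. Under (2), VPI with a single dataset attains this order both in estimation and in the loss of $\bar\pi_K$. By part (b), the power of $H$ multiplying the approximation error is optimal even under the reward assumption of [1].

## 5 Conclusion

With a complete dictionary and enough samples, VPI is stable and learns $Q^*$ at the regression rate. Its horizon dependence is polynomial, and each unit of $C_{\nu\to\infty}^2$ beyond $|\mathcal A|$ costs a factor $\sqrt H$.

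Several questions remain open. The sample size threshold for VPI depends on the problem, and the estimator that removes it is not efficient. Our single-dataset result excludes learned atoms. For $\sigma=1-\gamma$, the upper and lower bounds on the estimation term differ by $\sqrt H$. We have not shown that the extra factor $H$ for stationary policies is necessary, determined the optimal power of $H$ at integer $\Lambda$, or optimized $D$.

## A Statistical Properties of Orthogonal Matching Pursuit

**Lemma 7 (Barron et al. [2, Theorem 2.3]).** *In a Hilbert space with a dictionary of unit vectors, the OMP iterates for a target $y$ satisfy $\|y-f_s\|^2\le\|y-h\|^2+4\|h\|_{\mathcal L_1}^2/s$ for every $h\in\mathcal L_1$ and $s\ge1$.*

Write $\mathbb E_n\phi$ and $\mathbb E\phi$ for the empirical and true means of a function of one transition. A class has *entropy at most $E$* if, on any $2n$ transitions, its vectors of values can be covered by $e^E$ sup-norm balls of radius $1/n$. The next lemma is the standard offset symmetrization argument (cf. [18]).

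**Lemma 8.** *Let $\Phi$ be a bounded class of entropy at most $E$. Let $0<\alpha\le1$ and $\xi=(E+2+\log(2/\delta))/n$. With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*

$$|\mathbb E_n\phi-\mathbb E\phi|\le\alpha(\mathbb E_n\phi^2+\mathbb E\phi^2)+2\xi/\alpha.\tag{3}$$

*If $\Phi$ consists of squares $w^2$ with $|w|\le M$ and $M\ge1$, the choice $\alpha=1/(3M^2)$ gives*

$$\mathbb E_nw^2\le2\,\mathbb Ew^2+9M^2\xi.\tag{4}$$

*Proof.* Let $S=\sup_\phi[\mathbb E_n\phi-\mathbb E\phi-\alpha(\mathbb E_n\phi^2+\mathbb E\phi^2)]$. Let $\phi_i,\phi'_i$ be the values of $\phi$ on the sample and on an independent copy, and let $s_i$ be independent random signs. Jensen's inequality and symmetry give

$$\mathbb Ee^{\alpha nS/2}\le\mathbb E\sup_\phi\exp\Big(\frac\alpha2\sum_i\big[s_i(\phi_i-\phi'_i)-\alpha(\phi_i^2+\phi_i'^2)\big]\Big).$$

Replace $(\phi_i,\phi'_i)$ by the nearest center $(v_i,v'_i)$ of the cover. Since $\phi_i^2\ge v_i^2/2-n^{-2}$, the exponent is at most

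$$2+\frac\alpha2\sum_is_i(v_i-v'_i)-\frac{\alpha^2}4\sum_i(v_i^2+v_i'^2).$$

By $\cosh x\le e^{x^2/2}$, each center contributes at most $e^2$ to the expectation over the signs. Hence $\mathbb Ee^{\alpha nS/2}\le e^{E+2}$. Markov's inequality, applied to $\Phi$ and to $-\Phi$, gives (3). Then $w^4\le M^2w^2$ gives (4). □

**Lemma 9.** *Fix at most $2m$ atoms, at most $4n|\mathcal A|$ points $z$, and at most $cn^2$ thresholds $b$. As $f$ ranges over the combinations of at most $i$ atoms, the array of signs of $f(z)-b$ takes at most $e^{ci\ell_0}$ values.*

*Proof.* There are at most $(2m)^i$ choices of atoms. For each choice, the quantities $f(z)-b$ are $M\le cn^3|\mathcal A|$ affine functions of the coefficients. An arrangement of $M$ hyperplanes in $\mathbb R^i$ has at most $\sum_{j\le i}2^j\binom Mj\le(2M+1)^i$ sign patterns. □

**Lemma 10.** *Let A1 hold and let $L^2N\ell\le n$. Let $\mathcal C\subset\operatorname{span}\mathcal B_m$ be a fixed set of at most $e^{2N\ell_0}$ functions bounded by $3\sqrt n$. Under (F) or (S), with probability at least $1-\delta$, for all $k<K$, $g\in\mathcal C$ and $1\le s\le n$,*

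$$\|Q_{k+1}-T^*Q_k\|^2+\lambda i_{k+1}\le c\bigg(\|g-T^*Q_k\|^2+\frac{\|g\|^2_{\mathcal L_1(\mathcal B_m)}}s+\frac{s\ell}n+\frac{(1+\|g\|_\infty^2)N\ell}n\bigg)+\frac{\lambda i_k}{16}.$$

*Proof.* Fix $k$, $g$, $1\le i\le n$ and $0\le j\le n$. Under (F), condition on the earlier datasets, which fixes the dictionary and $Q=Q_k$. Under (S), let $Q$ range over the $\beta_1$-truncations of $j$-term combinations. In both cases let $f$ range over the $\beta_Y$-truncations of $i$-term combinations.

Put $y=\hat T^*Q$, $t=T^*Q$, $\bar g=\beta_Yg$ and $o=g-\bar g$. Then $|y|\le Y$, $|t|\le1$, $|o|\le|g-t|$ and $(\bar g-f)o\ge0$. Define

$$\psi=(y-f)^2-(y-g)^2+o^2=(\bar g-f)(2y-f-\bar g)+2(y-\bar g)o.$$

The second expression shows that $\psi^2\le128\,[(\bar g-f)^2+o^2]$.

The function $\psi$ is $c\sqrt n$-Lipschitz in the values of $f$ and $Q$. Lemma 9, with a grid of thresholds of spacing $1/(cn^2)$ in $[-2,2]$, therefore bounds the entropies of $\{\psi\}$ and $\{(\bar g-f)^2\}$ by $c(i+j)\ell_0$.

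Apply (3) to $\{\psi\}$ with $\alpha=1/1536$. Apply (4) to $\{(\bar g-f)^2\}$, to the single function $o^2$, and to the square of each atom of $\mathcal B_m$. Take a union bound over $k,g,i,j$ and the atoms. With

$$\zeta=\frac{(i+j)\ell_0+(1+\|g\|_\infty^2)N\ell}n,$$

we obtain, with probability at least $1-\delta$,

$$|\mathbb E_n\psi-\mathbb E\psi|\le\tfrac14\|g-f\|^2+c\zeta,\qquad\mathbb E_no^2-\mathbb Eo^2\le\|g-t\|^2+c\zeta.$$

On the same event, every atom of $\mathcal B_m$ has empirical norm at most $c$.

Now $\mathbb E[(y-f)^2-(y-g)^2]=\|f-t\|^2-\|g-t\|^2$, and $\frac14\|g-f\|^2\le\frac12\|f-t\|^2+\frac12\|g-t\|^2$. So there is a universal $c'$, independent of $c_0$, such that

$$\tfrac12\|f-t\|^2\le\tfrac52\|g-t\|^2+\|y-f\|_n^2-\|y-g\|_n^2+c'\zeta.\tag{5}$$

Take $Q=Q_k$, $j=i_k$, $i=i_{k+1}$ and $f=\beta_Yf_i$. Truncation at $Y$ cannot increase the empirical loss. The selection rule and Lemma 7 therefore give

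$$\|y-f\|_n^2-\|y-g\|_n^2\le c\|g\|^2_{\mathcal L_1(\mathcal B_m)}/s+\lambda s-\lambda i.$$

Fix $c_0=32c'$, so that $2c'\ell_0/n=\lambda/16$. Substitute the last display into (5), multiply by two, and use $|Q_{k+1}-t|\le|f-t|$. □

## B Propagation of Function Approximation Error: Proofs for Section 4.1

*Proof of Theorem 1.* The second inequality follows from the first because $(Wu)^2\le W(u^2)$. The case $t=0$ is immediate, so let $t\ge1$.

**Step 1: a dominating operator.** For $u\ge0$ define

$$Su(z)=\sup\{\nu(qu):\ 0\le q\le\kappa(z),\ \nu(q)\le1\}.$$

This is a nondecreasing function of $\kappa(z)$, so it is measurable. The operator $S$ is monotone and positively homogeneous, and $\nu(u)\le Su\le\kappa\,\nu(u)$.

The measure $P^\pi(\cdot|z)$ has density at most $\kappa(z)$ with respect to $\nu$, so $P^\pi u\le Su$. For a conditional expectation $E$ we have $S(Eu)\le Su$, because $\nu(qEu)=\nu(uEq)$ and $Eq$ is feasible whenever $q$ is. Also $\nu(Eu)=\nu(u)$. Applying these facts to the factors of $W$ from right to left gives

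$$\nu(Wu)\le\nu(S^tu)\le a_t\,\nu(u),\qquad a_t=\nu(S^{t-1}\kappa).$$

The sequence $(a_t)$ is nondecreasing because $Su\ge\nu(u)$. It is at most $\sup\kappa$, which justifies the remark after (1). It remains to prove $a_t\le Dt^d$.

We may assume that $\kappa$ takes finitely many values. Indeed, choose simple functions with $|\mathcal A|\le\kappa^{(j)}\uparrow\kappa$, and let $S^{(j)}$ be the associated operators. If $u_j\uparrow u$, then $S^{(j)}u_j\uparrow Su$, by monotone convergence applied to $\min(q,\kappa^{(j)}(z))\,u_j$. By induction $a_t^{(j)}\uparrow a_t$.

**Step 2: a stochastic matrix.** Let $\kappa$ take the values $\kappa_1>\kappa_2>\cdots$ on sets of positive masses $\nu_1,\nu_2,\dots$. Divide $[0,1]$ into consecutive intervals $I_j$ of lengths $\nu_j$, and set

$$M_{ij}=\kappa_i\,\big|I_j\cap[0,1/\kappa_i]\big|,\qquad w_j=\big|I_j\cap[0,1/|\mathcal A|]\big|.$$

Suppose that $u$ is constant on these sets, with values $u_1\ge u_2\ge\cdots\ge0$. The supremum defining $Su$ is attained by filling the sets in order, so $Su=Mu$. This vector is again nonincreasing. Moreover, $\nu(u)\le|\mathcal A|\,w^\top u$.

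We have $M_{ij}\le\kappa_iw_j$. After the indices with $w_j=0$ are deleted, $M$ is therefore still stochastic, and

$$a_t\le|\mathcal A|\,w^\top M^{t-1}\kappa,\qquad\sum_jw_j\kappa_j\le\Lambda-|\mathcal A|\Big(1-\frac1{|\mathcal A|}\Big)=d+1+\theta.\tag{6}$$

**Step 3: two determinants.** For $0\le x<1$ put $G=\kappa w^\top-xM$. The rank-one determinant formula gives

$$1+w^\top(I-xM)^{-1}\kappa=\frac{\det(I+G)}{\det(I-xM)}.\tag{7}$$

We have $0\le G_{ij}\le\kappa_iw_j$. Conjugating $G$ by $\operatorname{diag}(\sqrt{w_i/\kappa_i})$ gives a matrix $\tilde G$ with $0\le\tilde G_{ij}\le\sqrt{w_i\kappa_iw_j\kappa_j}$. By Hadamard's inequality,

$$\det(I+G)\le\prod_i\Big(1+2\tilde G_{ii}+\sum_j\tilde G_{ij}^2\Big)^{1/2}\le e^{\Lambda+\Lambda^2/2}.$$

The eigenvalues $\lambda_i$ of $M$ have modulus at most one. Schur's inequality, applied to the similar matrix $(\sqrt{w_i/w_j}\,M_{ij})$, gives

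$$\sum_i|\lambda_i|^2\le\sum_{i,j}\frac{w_i}{w_j}M_{ij}^2\le\sum_iw_i\kappa_i\sum_jM_{ij}\le d+1+\theta.$$

For $t\ge2$, the convex function $\sum_iv_i^{t/2}$ attains its maximum over $\{0\le v_i\le1,\ \sum_iv_i\le d+1+\theta\}$ at a vertex. Hence

$$\operatorname{tr}M^t\le d+1+\theta^{t/2}.$$

This also holds for $t=1$, by $M_{ii}\le\kappa_iw_i$ and (6). Consequently,

$$\frac1{\det(I-xM)}=\exp\sum_{t\ge1}\frac{x^t}t\operatorname{tr}M^t\le\frac{(1-x)^{-(d+1)}}{1-\sqrt\theta}.$$

**Step 4.** Combine these estimates with (6), (7), $|\mathcal A|\le\Lambda$ and the monotonicity of $(a_t)$:

$$\frac{a_tx^{t-1}}{1-x}\le\sum_{j\ge1}a_jx^{j-1}\le\frac De(1-x)^{-(d+1)}.$$

Take $x=1-1/t$. Then $x^{t-1}\ge1/e$, so $a_t\le Dt^d$. □

*Proof of Lemma 2.* (i) Let $v=V_Q-V_{Q^*}$. Then $T^*Q-Q^*=\gamma Pv$, and

$$\underline\pi(y)v(y)^2\le\sum_a\pi_b(a|y)\,(Q-Q^*)^2(y,a).$$

So $\|v\|_{L_2(\mu)}\le\|Q-Q^*\|$, and the claim follows from Definition 2 by scaling.

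(ii) The operator $P:L_2(\mu)\to L_2(\nu)$ has kernel $p(y|z)/\underline\pi(y)$. Its squared Hilbert–Schmidt norm is

$$\iint\frac{p(y|z)^2}{\underline\pi(y)}\,\nu_{\mathcal X}(dy)\,\nu(dz)\le\nu(\kappa)<\infty.$$

The image of the unit ball is therefore totally bounded. By completeness of $\mathcal B$, for every $\epsilon>0$ this image has a finite $\epsilon$-net in the span of $\mathcal B$. If $N$ exceeds all indices and all $\mathcal L_1$-norms occurring in the net, then $\eta(N)\le\epsilon$. □

## C Error Propagation

For bounded $Q$, a policy $\pi$ that maximizes $|Q-Q^*|(x,\cdot)$ satisfies

$$|T^*Q-Q^*|\le\gamma P^\pi|Q-Q^*|.\tag{8}$$

If $W$ is a $t$-step operator and $u\ge0$, the Cauchy–Schwarz inequality and Theorem 1 give

$$\rho(P^\pi Wu)\le C_\rho\sqrt D\,(t+1)^{d/2}\|u\|.\tag{9}$$

**Lemma 11.** *Suppose that $|Q-Q^*|\le\sum_{t\ge0}\bar\gamma^tW_tu_t+b'$ holds $\nu$-a.e., where $W_t$ is a $t$-step operator, $u_t\ge0$, $\|u_t\|\le b$, and $b'\ge0$ is constant. Then $\|Q-Q^*\|\le\Gamma b+b'$. The greedy policy $\pi$ of $Q$ satisfies $\|Q^*-Q^\pi\|_{1,\rho}\le2HC_\rho(\Gamma b+b')$.*

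*Proof.* The first claim follows from Theorem 1 and (1). Since $P^{\pi^*}Q\le P^\pi Q$,

$$Q^*-Q^\pi\le\gamma(P^{\pi^*}+P^\pi)|Q-Q^*|+\gamma P^\pi(Q^*-Q^\pi).$$

Iterating gives $0\le Q^*-Q^\pi\le\sum_{j\ge0}\gamma^{j+1}(P^\pi)^j(P^{\pi^*}+P^\pi)|Q-Q^*|$. The kernels ignore $\nu$-null sets. By (9), the loss is at most

$$2C_\rho b\sqrt D\sum_{j,t\ge0}\bar\gamma^{j+t}(j+t+1)^{d/2}+2Hb'\le2C_\rho H\Gamma b+2Hb'.\qquad\square$$

**Lemma 12.** *Let $Q_0=0$ and $\varepsilon_j=T^*Q_j-Q_{j+1}$. Suppose that $\|\varepsilon_j\|\le b+\bar\gamma^j/\Gamma$ for all $j<k$, and put $e=\Gamma b+3\bar\gamma^k$. Then*

$$\|Q_k-Q^*\|\le e,\qquad\|Q^*-Q^{\pi_k}\|_{1,\rho}\le2HC_\rho e,\qquad\|Q^*-Q^{\bar\pi_k}\|_{1,\rho}\le2C_\rho e.$$

*Proof.* For $t<k$ put $u_t=\bar\gamma^t|\varepsilon_{k-1-t}|$. Then $\|u_t\|\le b+2\bar\gamma^k/\Gamma$ and $\gamma^t|\varepsilon_{k-1-t}|\le\bar\gamma^tu_t$. Iterating (8) gives $|Q_k-Q^*|\le\sum_{t<k}\bar\gamma^tW_tu_t+\gamma^k$ for some $t$-step operators $W_t$. Lemma 11 yields the first two claims.

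For the third, let $\bar W_t=P^{\pi_{k-1}}\cdots P^{\pi_{k-t}}$. Unrolling the recursion gives

$$Q_k=\sum_{t<k}\gamma^t\bar W_t(r-\varepsilon_{k-1-t}),\qquad Q_k\ge\sum_{t<k}\gamma^t(P^{\pi^*})^t(r-\varepsilon_{k-1-t}).$$

Rewards from time $k$ onward contribute at most $\gamma^k$ in absolute value to any policy's value. The errors at $t=0$ cancel, so

$$0\le Q^*-Q^{\bar\pi_k}\le\sum_{t=1}^{k-1}\bar\gamma^t\big[(P^{\pi^*})^t+\bar W_t\big]u_t+2\gamma^k.$$

Apply (9) and (1). □

## D Proof of Theorem 3

Write $\epsilon=\epsilon_n$ and $\mathcal E=\mathcal E_n(B)$, and let $h$ attain the minimum in $\mathcal E$. Condition (2) implies $BL^2N\le\sqrt{n/\ell}$.

Let $\mathcal C$ consist of the functions $h+\sum_{j\le N}w_jg_j$ with $w_j\in n^{-1}\mathbb Z$ and $\sum_j|w_j|\le2N$. There are at most $(4Nn+1)^N\le e^{2N\ell_0}$ of them, and each is bounded by $L(B+2N)\le3\sqrt n$. We work on the event of Lemma 10. Set

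$$e_k=\|Q_k-Q^*\|\le2,\qquad x_k=\big(\|Q_{k+1}-T^*Q_k\|^2+\lambda i_{k+1}\big)^{1/2},\qquad x_{-1}=0.$$

Apply Lemma 2(i) to $Q_k$, and round the coefficients of the resulting $u$ toward zero to multiples of $1/n$. Rounding changes $u$ by at most $N/n\le\epsilon$ in norm. Adding $h$ gives a function $g\in\mathcal C$ with

$$\|g-T^*Q_k\|\le\|h-Q^*\|+\eta(N)e_k+\epsilon,\qquad\|g\|_{\mathcal L_1(\mathcal B_m)}\le B+Ne_k.$$

Choose $s=\lceil B\epsilon^{-2}\rceil\le n$. Then $s\ell/n\le2B\epsilon^2$. By (2), both $1/s$ and $L^2N\ell/n$ are at most $\epsilon^2/B$. Since $\|g\|_\infty\le L\|g\|_{\mathcal L_1(\mathcal B_m)}$, the last three terms in the parenthesis of Lemma 10 sum to at most $c(B\epsilon^2+N^2\epsilon^2e_k^2)$. Taking square roots gives, for a universal $c_2$,

$$x_k\le c_2\mathcal E+c_2\big(\eta(N)+N\epsilon\big)e_k+\tfrac14x_{k-1}.$$

Set $c_1=1/(6c_2)$. We show by induction that $x_k\le4c_2\mathcal E+\bar\gamma^k/\Gamma$. Assume this for all smaller indices. Lemma 12 gives $e_k\le4c_2\Gamma\mathcal E+3\bar\gamma^k$. Using (2) and $\bar\gamma\ge1/2$,

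$$x_k\le c_2\mathcal E+\frac{4c_2\Gamma\mathcal E+3\bar\gamma^k}{6\Gamma}+c_2\mathcal E+\frac{\bar\gamma^k}{2\Gamma}\le4c_2\mathcal E+\frac{\bar\gamma^k}\Gamma.$$

This proves the first bound. Lemma 12 with $k=K$ gives the other three. □

*Proof of Corollary 4.* By Lemma 2(ii), fix $N$ with $\eta(N)\le c_1/(2\Gamma)$. Since $m\to\infty$ and $\epsilon_n\to0$, condition (2) holds for large $n$. Finally, $\bar\gamma^K\le e^{-K/(2H)}\le n^{-1/2}\le\mathcal E_n(B)$. □

## E Proof of Theorem 5

Let $E_{f,f'}$ be conditional expectation given $\mathcal G(f,f')$, and let $\Delta(f,f')=\|E_{f,f'}(T^*f-f)\|$. Nonzero values of $|f-f'|$ are at least $1/n$, so only $cH\log(3n)$ of the cells can be nonempty.

**Concentration.** Let $f\in\mathcal F_s$ and $f'\in\mathcal F_{s'}$. For $w$ constant on the cells with $|w|\le3$, put $\phi=2w(\hat T^*f-f)-w^2$. Then $|\phi|\le9|w|$, and

$$\hat\Delta(f,f')^2=\max_w\mathbb E_n\phi,\qquad\mathbb E\phi=2\nu\big(w\,E_{f,f'}(T^*f-f)\big)-\|w\|^2.$$

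Count the values of $f$ and $f'$ by Lemma 9, and discretize $w$ on each cell. This bounds the entropies of $\{\phi\}$ and $\{w^2\}$ by $c((s+s')\ell_0+H\log^2(3n))$.

Apply (3) with $\alpha=1/486$, then (4), and take a union bound over $s,s'$. If $c_3$ is large enough, then with probability at least $1-\delta$ all these functions satisfy

$$|\mathbb E_n\phi-\mathbb E\phi|\le\tfrac12\|w\|^2+\tau_s^2+\tau_{s'}^2.$$

Maximizing over $w$ gives $\hat\Delta^2\le2\Delta^2+\tau_s^2+\tau_{s'}^2$. Choosing $w=E_{f,f'}(T^*f-f)$ gives $\hat\Delta^2\ge\Delta^2/2-\tau_s^2-\tau_{s'}^2$. Hence

$$\hat\Delta\le2\Delta+\tau_s+\tau_{s'},\qquad\Delta\le2(\hat\Delta+\tau_s+\tau_{s'}).\tag{10}$$

**Comparison.** Fix $s$ and an $s$-term combination $h$. Let $f\in\mathcal F_s$ be its truncated and rounded version, and put $a=\|f-Q^*\|\le\|h-Q^*\|+1/n$.

Since $P^\pi u^2\le\kappa\|u\|^2$, inequality (8) gives $\|T^*f-f\|\le2\sqrt\Lambda\,a$. By (10), $\mathrm{Sc}(s,f)\le2\tau_s+4\sqrt\Lambda\,a$. By minimality of $(\hat s,\hat Q)$,

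$$\hat\Delta(\hat Q,f)+\tau_{\hat s}\le\mathrm{Sc}(s,f)+\tau_s.$$

A second use of (10) gives $\Delta(\hat Q,f)\le8\tau_s+8\sqrt\Lambda\,a$.

**Propagation.** Put $E=E_{\hat Q,f}$. On each cell, $\hat Q-f$ has constant sign and varies by a factor of at most $1/\bar\gamma$. So $|\hat Q-f|\le\bar\gamma^{-1}|E(\hat Q-f)|$ almost everywhere. Write

$$\hat Q-f=(\hat Q-T^*\hat Q)+(T^*\hat Q-Q^*)+(Q^*-f).$$

By (8), $\gamma/\bar\gamma\le\bar\gamma$ and $1/\bar\gamma\le2$, there is a policy $\pi$ such that

$$|\hat Q-Q^*|\le u+\bar\gamma EP^\pi|\hat Q-Q^*|,\qquad u=|f-Q^*|+2E|f-Q^*|+2|E(\hat Q-T^*\hat Q)|.$$

Thus $|\hat Q-Q^*|\le\sum_t\bar\gamma^t(EP^\pi)^tu$. Also $\|u\|\le3a+2\Delta(\hat Q,f)\le19\sqrt\Lambda\,a+16\tau_s$. Lemma 11 gives both claims. □

## F Proof of Theorem 6

We hide a sparse signal, as in the detection lower bounds of Ingster et al. [19], in a region that $\nu$ rarely samples but an optimal policy often visits. Here $\Lambda=|\mathcal A|+d+\theta$ with $0<\theta<1$. The integers $I,s,M$ are chosen at the end.

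**Dynamics.** A state has four coordinates, independent under $\nu_{\mathcal X}$:

- a level $l\in\{0,\dots,d\}$, with $\nu_{\mathcal X}(l\ge j)=H^{-j}$ for $j\le d$;
- a flag, equal to one with probability $\theta$;
- a uniform index $i\in\{1,\dots,I\}$;
- a uniform array $\omega\in\{\pm1\}^{s\times M}$.

The policy $\pi_b$ is uniform. A *choice state* has level $d$ and flag one. A *special pair* is a choice state with action 2. Special pairs have total mass $q=\theta H^{-d}/|\mathcal A|$.

From level $l$, action 1 and special pairs draw the next state from $\nu_{\mathcal X}$ conditioned on having level at least $l$. These pairs have $\kappa=|\mathcal A|H^l$. All other pairs draw it from $\nu_{\mathcal X}$ and have $\kappa=|\mathcal A|$. Action 1, the special pairs and the remaining pairs contribute respectively

$$\nu(\kappa)\le(d+1)+\theta+(|\mathcal A|-1)=\Lambda.$$

The next level is $\min(d,l+\zeta)$ in the first case and $\min(d,\zeta)$ in the second, where $\Pr(\zeta\ge j)=H^{-j}$. Couple all policies through the same variables $\zeta$ and flags. A policy that uses only action 1 and special pairs then maximizes, at every time, the probability of being in a choice state.

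Let $U(z)\le H$ be the expected discounted number of visits to choice states at times $t\ge1$ under such a policy. In $\lceil H\rceil$ transitions, some $\zeta$ is positive with probability at least $1/2$. So at every time $t\ge t_0=1+d\lceil H\rceil$, the level is $d$ with probability at least $2^{-d}$. Since $\gamma^H\ge1/4$,

$$U\ge\theta\,2^{-d}\gamma^{t_0}H\ge c_\Lambda H.$$

Level $d$ has $\nu$-mass $H^{-d}$ and $t_0\le(2d+1)H$. This also shows that the degree in Theorem 1 is sharp, including when $\theta=0$.

**Rewards.** Rewards vanish off the special pairs. On them, $R\in\{\pm\sigma\}$. The null MDP has mean reward zero, and hence $Q^*=0$. For $J\in\{1,\dots,M\}^{I\times s}$, the MDP indexed by $J$ has mean reward

$$r_J(i,\omega)=b\sum_{k=1}^s\omega_{k,J(i,k)},\qquad b=\frac1{Hs}.$$

The coordinates $(i,\omega)$ are redrawn independently at each step. It is therefore optimal to take action 2 at the choice states with $r_J>0$, and action 1 elsewhere. This gives

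$$Q_J^*=r_J\mathbf 1_{\rm special}+GU,\qquad G=\mathbb E\,(r_J)_+\ge b\sqrt s/4,$$

where the inequality is Khintchine's.

**Indistinguishability.** For one transition, the likelihood ratio against the null is $1+\mathbf 1_{\rm special}Rr_J/\sigma^2$. Under the null, the product of the ratios for $J$ and $J'$ has mean $1+qb^2S/(I\sigma^2)$, where $S$ counts the entries on which $J$ and $J'$ agree. For independent uniform $J$ and $J'$, $S$ is Binomial$(Is,1/M)$. For $2n$ transitions, the $\chi^2$-divergence of the uniform mixture from the null therefore satisfies

$$1+\chi^2\le\mathbb Ee^{\vartheta S}\le\exp\big(Ise^\vartheta/M\big),\qquad\vartheta=\frac{2nqb^2}{I\sigma^2}.$$

Our parameters will ensure that, as $n\to\infty$,

$$Ise^\vartheta/M\to0,\qquad nqG^2\to\infty.\tag{11}$$

The first limit makes the total variation distance between the mixture and the null tend to zero.

**Estimation.** We have $\nu(Q^*)=0$ under the null and $\nu(Q_J^*)=G\nu(U)$ for every $J$. Suppose that an estimator has error below $G\nu(U)/2$ with probability at least $2/3$ on every member. Thresholding $\nu(\hat Q)$ then gives a test with advantage $1/3$, which is impossible for large $n$.

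**Policies.** Given a Markov policy $\hat\pi$ learned from $n$ transitions, define

$$w(i,\omega)=\frac1{\nu(U)}\sum_{t\ge1}\gamma^t\Pr\nolimits_\nu^{\hat\pi}(X_t\text{ is a choice state})\,\hat\pi_t(2\,|\,i,\omega)\in[0,1],$$

where $\hat\pi_t$ is evaluated at the choice state with coordinates $(i,\omega)$. This function is determined by $\hat\pi$ and the known dynamics. The loss of $\hat\pi$ in MDP $J$ equals $\nu(U)(G-\mathbb E[wr_J])$.

On $n$ further transitions, compute the statistic $q^{-1}\mathbb E_n[\mathbf 1_{\rm special}wR]$. Given $\hat\pi$, its mean is $\mathbb E[wr_J]$ in MDP $J$ and zero under the null. Its variance is at most $1/(nq)=o(G^2)$.

Suppose that the loss is below $G\nu(U)/2$ with probability at least $2/3$ for every $J$. Comparing the statistic with $G/4$ then gives a test with advantage $2/3-o(1)$, which is again impossible. So in both problems the lower bound is $G\nu(U)/2\ge c_\Lambda/\sqrt s$.

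**Parameters.** The pairs fall into $d+1$ classes according to their next-state distribution. We begin the dictionary with the indicators of these classes, and repeat atoms when padding is needed. The functions $U$ and $Pv$ are constant on the classes, and $|Pv|\le\sqrt{|\mathcal A|H^d}\,\|v\|_{L_2(\mu)}$. Hence $\eta(N)=0$ for $N=\lceil(d+1)\sqrt{|\mathcal A|H^d}\rceil$.

For (a), take

$$I=\Big\lfloor\frac{H^2}{4q}\Big\rfloor\ge\frac{H^2}{8q},\qquad M=n,\qquad s=\bigg\lceil\frac{8q}{\sigma H^2}\sqrt{\frac n{\log n}}\bigg\rceil.$$

Then $\vartheta\le\frac14\log n$, and (11) holds. Add the $IsM=o(n^2)$ atoms $\sqrt{I/q}\;\mathbf 1\{\text{special},\,i=i_0\}\,\omega_{kj}$. They have unit norm, and their bound $L=\sqrt{I/q}$ is independent of $n$. Since $G\le b\sqrt s\to0$, for large $n$ we have

$$\|Q_J^*\|_{\mathcal L_1(\mathcal B_m)}\le\sqrt{Iq}/H+(d+1)GH\le1.$$

Finally, $q\le H^{-d}$ gives $s^{-1/2}\ge\frac14\sqrt\sigma\,H^{1+d/2}(\log n/n)^{1/4}$ for large $n$.

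For (b), take $s=1$, $I=n$ and $M=n^2$, and add no new atoms. Here $b=\sigma=1/H$ and $\vartheta=2q$, so (11) holds. The function $GU$ has $\mathcal L_1$-norm at most $d+1$, and it lies at distance $a=\sqrt q/H\le H^{-1-d/2}$ from $Q_J^*$. The lower bound $c_\Lambda$ is therefore at least $c_\Lambda H^{1+d/2}a$. □
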